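# Simultaneous inference for the mean of repeated functional data without subject labels

Claude

*Autonomous unpublished manuscript*

*AMS 2000 subject classifications:* primary 62G15; secondary 62G08, 62C20

*Keywords:* B-spline; Broken sample; Confidence band; Functional data; Lower bound; Repeated measures

## Abstract

The confidence band of Cao and Wang for the mean of repeated functional data uses the subject labels only to set its width. We ask whether the labels can be dispensed with. Each of $n$ subjects supplies $m$ noisy curves on a grid of polynomial size, and coverage must hold uniformly over a nonparametric class. For Gaussian data with separable covariance and a common correlation $\rho\in(0,1)$ between visits, the answer changes at geometric decay of the eigenvalues. If they decay more slowly than a certain geometric sequence, one label-free band attains the limiting width of the labelled band. If the curves are smooth and the eigenvalues decay faster than a second geometric sequence, no valid label-free band is, with probability tending to one, narrower by a constant factor than the band from one curve per subject. The two geometric ratios are not shown to coincide. The lower bound comes from approximating the pooled sample by a mixture of almost independent samples, and it holds while the grid resolves up to a small multiple of $\ln n$ components.

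## 1. Introduction

Imaging and monitoring studies often record a curve for each subject at several visits. Curves from one subject are correlated, and inference about the population mean must allow for this. Di et al. [11] give a widely used hierarchical model for such data.

For independent curves, simultaneous confidence bands (SCBs) were developed by Degras [10] and Cao et al. [6], and Berger et al. [4] found the optimal uniform rates. Cao and Wang [5] extended the spline band to repeated curves. Their simulations show that a "naive" band, which pools the curves and treats them as independent, undercovers.

With equal numbers of visits, the two bands have the same center. The labels matter only for the width. It is therefore natural to ask whether the result of [5] can be strengthened so that it needs no labels, as would be necessary for de-identified data. The failure of the naive band does not settle this, because a curve can itself identify its owner, as has been observed for brain images [12].

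We give a lower bound and a band that attains it. The lower bound concerns smooth Gaussian curves made of a subject effect and a visit effect. It applies while the subject effect has squared signal-to-noise ratio at most a small multiple of $\ln n$. A label-free band can then do no better than a band from one curve per subject. Conversely, suppose the covariance is separable, the score vectors are iid, the visits are positively correlated, and the eigenvalues decay slowly enough. Then our band has the limiting width of [5]. Precise conditions are in Theorems 1–3.

The closest earlier work is on the broken sample problem [9], in which two files are observed without their pairing. For a known joint law, Bai and Hsing [1] showed that dependence cannot be detected consistently if the $\chi^2$-information is finite and the maximal correlation is below one. Jiao et al. [15] proved the converse. For Gaussian records with fixed correlation, their results show that detection is possible as soon as the dimension diverges. Gong et al. [13] treat an unknown linear dependence. Dai et al. [7] showed that thresholding matches most records of a known Gaussian law once the mutual information exceeds about $\ln n$.

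Our lower bound reaches dimensions of order $\ln n$, well beyond the range in which dependence is undetectable for a known law. The reason is that an unknown marginal distribution can imitate dependence. Han and Niles-Weed [14] compare permuted *independent* observations with iid samples, whereas we need a comparison for dependent tuples. The impossibility results of Kojevnikov and Song [16] arise from large clusters, whereas ours have fixed size.

Section 2 gives the model. Section 3 states the lower bound, and Section 4 constructs the band. Section 5 combines the results and gives examples, and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Repeated functional measurements

Subjects $i=1,\dots,n$ are iid, and
$$Y_{ij\ell}=\mu(\ell/N)+\eta_{ij}(\ell/N)+\varepsilon_{ij\ell},\qquad j=1,\dots,m,\quad \ell=1,\dots,N,$$
where $m\ge2$ is fixed and $\eta_{ij}$ and $\varepsilon_{ij\ell}$ are centered. Put
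$$G_{jj'}(s,t)=\operatorname{cov}\{\eta_{1j}(s),\eta_{1j'}(t)\},\qquad \bar G=\frac1{m^2}\sum_{j,j'}G_{jj'},\qquad G=\frac1m\sum_jG_{jj}.$$
Thus $\bar G$ is the covariance of a subject's average curve, and $G$ is that of one curve chosen at random. The difference $G-\bar G$ is nonnegative definite. We write $Z_\Gamma$ for a centered Gaussian process with covariance $\Gamma$.

A band $\tilde\mu(s)\pm\hat w(s)$ is *label-free* if it depends only on the unordered collection of the $M=nm$ vectors $Y_{ij}\in\mathbb R^N$. We index these vectors by $a=1,\dots,M$.

Assumption (A2) defines classes $\mathcal P(L)$ by smoothness and moment bounds. Visits may be arbitrarily dependent, provided $\bar G(s,s)$ stays away from zero. A band is *honest* if, for every $L$,
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(L)}P\{|\tilde\mu(s)-\mu(s)|\le\hat w(s)\text{ for all }s\}\ge1-\alpha .$$

### 2.2. Spline estimators

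Let $\mathcal S$ be least squares smoothing of grid values by splines of order $p$ with $N_\mu$ equally spaced interior knots. The estimator of [5] is $\hat\mu=M^{-1}\sum_a\mathcal SY_a$, which is label-free. Their band is
$$\hat\mu(s)\pm n^{-1/2}Q_{1-\alpha}\bar G(s,s)^{1/2},\tag{1}$$
where $Q_{1-\alpha}$ is the $(1-\alpha)$ quantile of $\sup_s|Z_{\bar G}(s)|/\bar G(s,s)^{1/2}$. They estimate $\bar G$ using the labels.

Let $q(\Gamma)$ be the $(1-\alpha)$ quantile of $\sup_s|Z_\Gamma(s)|/G(s,s)^{1/2}$. Using one randomly chosen curve per subject would give the half-width
$$n^{-1/2}q(G)\,G(s,s)^{1/2}.\tag{2}$$

## 3. A lower bound for label-free SCBs

Let $P_0$ be the Gaussian model $\eta_{ij}=U_i+V_{ij}$ of Assumption (A3). Let $\Sigma$ be the covariance matrix of $\{V_{11}(\ell/N)+\varepsilon_{11\ell}\}_{\ell=1}^N$. For a function $u$ with vector of grid values $\mathbf u$, set
$$T(u)=\mathbf u^\top\Sigma^{-1}\mathbf u .$$
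The variable $T(U_1)$ measures how much a curve reveals about its owner.

**Theorem 1.** *Suppose that (A3) holds and that*
$$P_0\{T(U_1)\le c\ln n\}\to1\quad\text{for some }0<c<2/(3m+6).\tag{3}$$
*There is an $L$, depending only on $P_0$, $m$, $p$ and $\nu$, with the following property. If a label-free band and a continuous function $w\ge0$ satisfy*
$$P_0\{\sqrt n\,\hat w(s)\le w(s)\text{ for all }s\}\to1,\tag{4}$$
*then*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P(L)}P\{\text{the band covers }\mu\}\le\Pr\{|Z_G(s)|\le w(s)\text{ for all }s\}.$$
*In particular, an honest band can satisfy (4) with $w(s)=x\,G(s,s)^{1/2}$ only if $x\ge q(G)$.*

Condition (4) is imposed at the single law $P_0$. The bound therefore applies even to a band designed with knowledge of $P_0$.

The proof has two steps. First, the pooled sample is close in total variation to one in which almost all curves are iid from a slightly perturbed, random distribution. Second, such a sample cannot be told apart consistently from one in which each subject's visits nearly repeat one another.

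## 4. Estimation of the components in SCBs

### 4.1. Grouping the curves

Set $D=\lfloor n^{1/(4p)}\rfloor$, $\tau=D^{-\nu/2}$ and $\varrho=(\ln n)^{-1/2}$, where $\nu$ is the Hölder exponent in (A2). Let $\tilde X_a$ be the step function obtained by averaging $Y_a$ over $D$ equal subintervals.

Let $\hat C$ be the sample covariance kernel of these $M$ functions, with each value rounded to the nearest point of $\{0,\pm1/n,\pm2/n,\dots,\pm n\}$. Regarding $\hat C$ as an operator on $L_2[0,1]$, define
$$\hat\Delta_{aa'}=\langle\tilde X_a-\tilde X_{a'},(\hat C+\tau)^{-1}(\tilde X_a-\tilde X_{a'})\rangle,$$
with a generalized inverse if necessary.

For each $x\in\{1,\dots,n\}$, form the graph joining distinct $a,a'$ when $\hat\Delta_{aa'}\le x$. The grouping *succeeds* if, for some $x$, at least $(1-\varrho)n$ connected components are complete graphs on $m$ vertices. In that case take the smallest such $x$, and let $\mathcal B$ be the collection of these components. This takes polynomial time.

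Lemma A.4 shows that, whatever the law of the subjects, it is unlikely that the grouping succeeds with many false groups.

### 4.2. Estimating the variance and the quantile

Let $\hat\eta_a=\mathcal SY_a-\hat\mu$ and $\hat G(s,s)=M^{-1}\sum_a\hat\eta_a(s)^2$. With independent standard normal multipliers $\zeta$, put
$$\hat Z=\begin{cases}n^{-1/2}\sum_{B\in\mathcal B}\zeta_B\,m^{-1}\sum_{a\in B}\hat\eta_a&\text{if the grouping succeeds},\\ M^{-1/2}\sum_a\zeta_a\hat\eta_a&\text{otherwise.}\end{cases}$$
Let $\hat q$ be the conditional $(1-\alpha)$ quantile of $\sup_s|\hat Z(s)|/\hat G(s,s)^{1/2}$. The proposed band is
$$\hat\mu(s)\pm n^{-1/2}\hat q\,\hat G(s,s)^{1/2}.\tag{5}$$

**Theorem 2.** *Under (A1), the band (5) is honest. At each fixed law in any $\mathcal P(L)$, its half-width is at most $1+o_P(1)$ times (2), uniformly in $s$.*

So the bound $q(G)$ in Theorem 1 is attained.

**Theorem 3.** *Suppose that (A1) and (A4) hold. There is a $\beta_0\in(0,1)$, depending only on $p$, $\nu$ and the law of the score vector, with the following property. If the eigenvalues of $G$ satisfy $\liminf_k\lambda_k^{1/k}>\beta_0$, then the ratio of the half-widths of (5) and (1) tends to one in probability, uniformly in $s$.*

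Theorem 3 does not require normality. It allows any correlation matrix with positive entries, including the autoregressive and Toeplitz matrices simulated in [5].

## 5. Examples

Let the $\eta_{ij}$ be jointly Gaussian with paths in $C^{0,\nu}[0,1]$. Suppose that $G_{jj}=G$, and that $G_{jj'}=\rho G$ for $j\ne j'$, where $0<\rho<1$ and $G(s,s)>0$. Let $\mu\in C^{p-1,1}[0,1]$, and let the errors be iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Here (2) exceeds the half-width of (1) by the factor $[m/\{1+(m-1)\rho\}]^{1/2}$.

**Corollary 1.** *Assume this model and (A1), and put*
$$\beta_1=\exp\left\{-\frac{9\theta\rho(m+2)}{4(1-\rho)}\right\}.$$

*(i) If $\liminf_k\lambda_k^{1/k}>\beta_0$, the honest label-free band (5) has the limiting width of (1).*

*(ii) If the paths are in $C^p[0,1]$ and $\limsup_k\lambda_k^{1/k}<\beta_1$, then Theorem 1 applies. No honest label-free band has half-width at most $1-\epsilon$ times (2) with probability tending to one, for any $\epsilon>0$.*

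**Example 1.** Polynomially decaying eigenvalues fall under (i). An example is $G(s,t)=1+\min(s,t)$, with $\nu<1/2$.

**Example 2.** The kernel $\exp\{-(s-t)^2/2\}$ equals $\sum_{k\ge0}h_k(s)h_k(t)$ with $h_k(s)=s^ke^{-s^2/2}/\sqrt{k!}$. Hence $\lambda_{k+1}\le\sum_{l\ge k}1/l!$, and (ii) applies on every polynomial grid, although the rank is infinite.

**Example 3.** Smooth kernels of finite rank also fall under (ii). Take rank one, $m=3$ and $\rho=0.2$. A label-free band that reproduces the limiting width of the 95% band (1) has worst-case limiting coverage at most $2\Phi(1.96\sqrt{7/15})-1\approx0.82$.

## 6. Conclusions

In the model of Section 5, the labels can be removed from the band of [5] at no first-order cost when the eigenvalues decay subgeometrically. For smooth curves with supergeometric decay, removing them costs the whole gain from repeated visits. At geometric decay the grid resolves an order of $\ln n$ components, and both behaviors occur.

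We have not located the transition between $\beta_1$ and $\beta_0$. Theorem 1 concerns uniform coverage and widths that are bounded with probability tending to one. Its least favorable laws are smooth but not Gaussian, so it does not constrain procedures that assume normality. It also assumes that visit numbers are hidden along with subject labels. Retaining visit numbers, or allowing unequal numbers of visits, may change the answer.

## Appendix

### A.1. Assumptions

Fix an integer $p\ge2$ and $\nu\in(0,1/2]$. Let $\|f\|_{r,\nu}$ be $\max_{k\le r}\|f^{(k)}\|_\infty$ plus the $\nu$-Hölder seminorm of $f^{(r)}$. The letter $C$ denotes constants that do not depend on $n$.

**(A1)** $N=O(n^\theta)$ for some $\theta>0$, $n^{1/2}N_\mu^{-p}\to0$, and $N_\mu\ln^2n/N\to0$.

**(A2)** A law belongs to $\mathcal P(L)$ if $\|\mu\|_{p-1,1}\le L$, $E\|\eta_{1j}\|_{0,\nu}^4\le L$ and $\inf_s\bar G(s,s)\ge1/L$, and if the errors satisfy the following. The vectors $(\varepsilon_{1j\ell})_{j=1}^m$ are independent over $\ell$ and independent of the curves, and $E\exp(\varepsilon_{1j\ell}^2/L)\le2$.

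**(A3)** $\eta_{ij}=U_i+V_{ij}$, where $(U_i)$ and $(V_{ij})$ are independent iid families of centered Gaussian elements of $C^p[0,1]$, with laws not depending on $n$. Also $G(s,s)>0$ for all $s$, $\mu=\mu_0\in C^{p-1,1}[0,1]$, and the errors are iid $\mathcal N(0,\sigma^2)$, $\sigma>0$, independent of the curves.

**(A4)** The law lies in some $\mathcal P(L)$, the law of the curves is fixed, and $\|\eta_{1j}\|_{0,\nu}$ has all moments. Moreover $\eta_{ij}=\sum_k\xi_{ijk}\lambda_k^{1/2}\psi_k$, with orthonormal $\psi_k$ and nonincreasing $\lambda_k$. The vectors $(\xi_{ijk})_{j=1}^m$ are iid over $i$ and $k$. They have mean zero, unit variances, finite fourth moments and strictly positive correlations.

Assumption (A1) is the design condition of [5]. The iid score vectors in (A4) are their condition for infinitely many components. Our sub-Gaussian error condition is stronger than their moment condition.

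### A.2. Proof of Theorem 1

We work with finite signed measures on unordered finite collections of points of $\mathbb R^N$. The product of two laws is the law of the union of independent collections, extended bilinearly. It is commutative, and the total variation norm satisfies $\|\mathsf{ab}\|\le\|\mathsf a\|\|\mathsf b\|$. A law on $\mathbb R^N$ is identified with the law of a one-point collection.

The method is Lindeberg replacement, with smoothing by a convolution power in the spirit of Roos [17]. It also uses the classical observation that clusters of Poisson size can be viewed as a random intensity [3].

Let $f_u$ be the law of $Y_{11}$ given $U_1=u$. Let $\Lambda$ be the law of $U_1$, and let $\Lambda_1$ be its conditional law given $T(U_1)\le c\ln n$. Put
$$\delta=2\max[P_0\{T(U_1)>c\ln n\},\,1/\ln n]\to0 .$$
Since $\Lambda\ge(1-\delta/2)\Lambda_1$, we can write $\Lambda=(1-\delta)\Lambda_1+\delta\Lambda_0$ with a probability measure $\Lambda_0\ge\Lambda_1/2$. Define
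$$\bar f=\int f_u\,d\Lambda_1,\qquad g_u=f_u-\bar f,\qquad \mathsf a=\int f_u^m\,d\Lambda_1,\qquad \mathsf e=\int f_u^m\,d\Lambda_0 .$$
Under $P_0$ the pooled data have law $\{(1-\delta)\mathsf a+\delta\mathsf e\}^n$.

**Lemma A.1.** *There is an $\epsilon>0$ such that, for $r\in\{2,3\}$, $n_0\ge n/\ln n$ and all $u_1,\dots,u_r$ with $T(u_i)\le c\ln n$,*
$$\|g_{u_1}\cdots g_{u_r}\mathsf e^{n_0}\|\le Cn^{-r(1/3+\epsilon)}.$$

**Proof.** We have
$$\frac{df_u}{df_0}(y)=\exp\{\mathbf u^\top\Sigma^{-1}(y-\boldsymbol\mu_0)-T(u)/2\},$$
whose squared $L_2(f_0)$ norm is $e^{T(u)}$. Thus each $dg_{u_i}/df_0$ has mean zero and $L_2(f_0)$ norm at most $2n^{c/2}$.

Symmetrize $g_{u_1}\otimes\dots\otimes g_{u_r}\otimes f_0^{\otimes h}$. Its density with respect to $f_0^{\otimes(h+r)}$ is an average of $\binom{h+r}r$ orthogonal terms, one for each $r$-set of coordinates. Each term has $L_2$ norm at most $(2n^{c/2})^r$. Hence
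$$\|g_{u_1}\cdots g_{u_r}f_0^h\|\le(2n^{c/2})^r\binom{h+r}r^{-1/2}.$$

The symmetry of $\Lambda_1$ and the inequality $\cosh\ge1$ give $\mathsf a\ge n^{-mc/2}f_0^m$. So $\mathsf e\ge\vartheta f_0^m$ with $\vartheta=n^{-mc/2}/2$. Consequently $\mathsf e^{n_0}$ is a mixture, over $h\sim\mathrm{Bin}(n_0,\vartheta)$, of $f_0^h$ times a probability measure. The binomial formula gives $E\binom{h+r}r^{-1}\le r!\,(n_0\vartheta)^{-r}$.

The required norm is therefore at most $C\{n^{c(m+2)/2-1}\ln n\}^{r/2}$. Finally, $c(m+2)/2<1/3$ by (3). □

Set
$$b=m\lceil\ln n\rceil,\qquad \gamma=\{(m-1)/b\}^{1/2},\qquad K=\lfloor m\{(1-\delta)n-\sqrt n\}/b\rfloor .$$
Draw $u_1,\dots,u_K$ independently from $\Lambda_1$. Let $\Lambda_*$ be the mixture of $\Lambda_1$, with weight $1-\gamma$, and their empirical distribution, with weight $\gamma$. Put $f_*=\int f_u\,d\Lambda_*$.

**Lemma A.2.** *With the expectation taken over $u_1,\dots,u_K$,*
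$$\big\|\{(1-\delta)\mathsf a+\delta\mathsf e\}^n-E\{(1-\delta)f_*^m+\delta\mathsf e\}^n\big\|\to0 .$$

**Proof.** Expand both powers binomially, with $n_1\sim\mathrm{Bin}(n,1-\delta)$ and $n_0=n-n_1$. Outside an event of probability at most $\delta$, we have $|n_1-(1-\delta)n|\le\sqrt n$. For large $n$ this implies $n_0\ge n/\ln n$. It suffices to prove, uniformly over such $n_1$, that
$$\|(\mathsf a^{n_1}-Ef_*^{mn_1})\mathsf e^{n_0}\|\to0 .$$

Let each of $g_1,\dots,g_b$ be zero or of the form $g_u$. Sorting terms by their first three $g$ factors gives
$$\prod_{i=1}^b(\bar f+g_i)=\bar f^b+\bar f^{b-1}\sum_ig_i+\bar f^{b-2}\sum_{i<j}g_ig_j+\sum_{i<j<k}g_ig_jg_k\,\bar f^{k-3}\prod_{l>k}(\bar f+g_l).\tag{A.1}$$
In the last sum, each triple product is multiplied by a probability measure.

Let $R$ be Poisson with mean $\gamma b$, let $R'=\min(R,b)$, and put
$$\mathsf d=E\int f_u^{R'}\bar f^{\,b-R'}d\Lambda_1 .$$
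Since $\Pr(R>b)\le(e\gamma)^b$, this truncation changes probabilities and second moments by less than any power of $1/n$.

Apply (A.1) to $\mathsf a^{b/m}$ and to $\mathsf d$. The linear terms have expectation zero. The quadratic terms are multiples of $\bar f^{b-2}\int g_u^2\,d\Lambda_1$. Their coefficients are $b(m-1)/2$ and $E\binom{R'}2$, respectively, and
$$E\binom R2=\frac{(\gamma b)^2}2=\frac{b(m-1)}2 .$$
Lemma A.1 therefore gives
$$\|(\mathsf a^{b/m}-\mathsf d)\mathsf e^{n_0}\|\le Cb^3n^{-1-3\epsilon}+o(n^{-1})=o(n^{-1}).$$
The same expansion with $m$ factors gives $\|(\mathsf a-\bar f^m)\mathsf e^{n_0}\|=O(n^{-2/3})$.

Now $0\le n_1-Kb/m=O(\sqrt n)$. Replace $K$ blocks $\mathsf a^{b/m}$ by $\mathsf d$, one at a time, and each remaining $\mathsf a$ by $\bar f^m$. This yields
$$\|(\mathsf a^{n_1}-\mathsf d^K\bar f^{\,mn_1-Kb})\mathsf e^{n_0}\|\to0 .$$

Both $\mathsf d^K\bar f^{\,mn_1-Kb}$ and $Ef_*^{mn_1}$ have the form
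$$E\Big(\bar f^{\,mn_1-\sum_kR_k}\prod_{k=1}^Kf_{u_k}^{R_k}\Big),$$
with counts $R_k$ independent of the $u_k$. In the first, the counts are iid copies of $R'$. Up to a negligible error, they arise by allocating a Poisson total of mean $\gamma Kb$ uniformly among $K$ cells. In the second, a $\mathrm{Bin}(mn_1,\gamma)$ total is allocated in the same way.

The total variation distance between $\mathrm{Bin}(k,\gamma)$ and the Poisson law of mean $k\gamma$ is at most $\gamma$ [2]. By Pinsker's inequality, the distance between the two Poisson laws involved is at most
$$\gamma|mn_1-Kb|/(\gamma Kb)^{1/2}=O(\gamma^{1/2}).$$
Since $\gamma\to0$, the lemma follows. □

**Proof of Theorem 1.** *Step 1: fixing the perturbation.* Let $E_n$ be the event that the inequality in (4) fails. Let $P_*$ denote the law $\{(1-\delta)f_*^m+\delta\mathsf e\}^n$. By Lemma A.2, $E\,P_*(E_n)\to0$.

The expectation of $\int\|u\|_{p-1,1}^4\,d\Lambda_*$ is at most $2E\|U_1\|_{p-1,1}^4<\infty$. By Markov's inequality, we can fix $u_1,\dots,u_K$ for each $n$ so that this integral stays below a constant determined by $P_0$, and $P_*(E_n)\to0$.

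Let $F$ and $F_n$ be the laws of $U+V$, with $V$ an independent copy of $V_{11}$ and with $U\sim\Lambda$ and $U\sim\Lambda_*$, respectively. Then $\|F_n-F\|\le2(\gamma+\delta)\to0$.

*Step 2: the alternatives.* Fix locations $\mathbf s=(s_1,\dots,s_r)$. Partition the curves, according to their values at $\mathbf s$, into cells $C_1,\dots,C_J$ with $\pi_k=F(C_k)>0$. Put $\pi_{nk}=F_n(C_k)$, which tends to $\pi_k$.

For $t\in\mathbb R^J$ with $\sum_kt_k=0$, define a law $P_{n,t}$ by generating each subject as follows.

- With probability $\delta$, draw $U\sim\Lambda_0$ and use the curves $U+V_j$, $j=1,\dots,m$.
- Otherwise, draw one cell $k$ with probability $\pi_{nk}+t_k/\sqrt n$. Then draw $m$ independent curves from $F_n(\cdot\mid C_k)$.

In both cases add $\mu_0$ and Gaussian errors. The visits are exchangeable, so they have a common mean $\mu_{n,t}$.

For large $n$, the law of one curve, before adding $\mu_0$, is at most $F+2F_n$. It also converges to $F$ in total variation. This bounds the norms in (A2) and shows that the variance function converges uniformly to $G(s,s)$. The visits are conditionally iid, so the variance of their average is at least $1/m$ times the marginal variance. Hence $P_{n,t}\in\mathcal P(L)$ for large $n$, with $L$ independent of $t$, $\mathbf s$ and the partition.

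*Step 3: the width bound carries over.* Condition on the number $n_1$ of subjects of the second kind. We may assume $n_1\ge n/2$. Count their curves in each cell.

Under $P_{n,t}$, the count vector is $m$ times a $\mathrm{Mult}(n_1,\pi_n+t/\sqrt n)$ vector. Under $P_*$, it is $\mathrm{Mult}(mn_1,\pi_n)$. Given the counts, the pooled data have the same law in both cases.

By Stirling's formula, all point masses of the first count law are at most $Cn^{-(J-1)/2}$. Those of the second are at least $c_An^{-(J-1)/2}$ within distance $A\sqrt n$ of $mn_1\pi_n$, for some $c_A>0$. Chebyshev's inequality gives, for large $A$,
$$P_{n,t}(E_n)\le(C/c_A)P_*(E_n)+CA^{-2}+o(1).$$
Thus $P_{n,t}(E_n)\to0$ for every $t$.

*Step 4: the coverage bound.* Reveal the labels, kinds and cells, which can only help. The likelihood ratio of $P_{n,t}$ to $P_{n,0}$ is then multinomial. The experiments are locally asymptotically normal with squared norm $\sum_kt_k^2/\pi_k$.

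Let $h_k=E_F\{\eta(\mathbf s)\mid C_k\}$. Uniform integrability gives
$$\sqrt n(\mu_{n,t}-\mu_{n,0})(\mathbf s)\to\sum_kt_kh_k .$$
Since $\sum_k\pi_kh_k=0$, the efficient covariance is $\Xi=\sum_k\pi_kh_kh_k^\top$.

The asymptotic minimax theorem [18, Theorem 3.11.5] states that, for every estimator $\tilde\mu$ and every closed convex symmetric set $\mathcal K$,
$$\sup_{I\text{ finite}}\liminf_n\max_{t\in I}P_{n,t}\{\sqrt n(\tilde\mu-\mu_{n,t})(\mathbf s)\notin\mathcal K\}\ge\Pr\{\mathcal N(0,\Xi)\notin\mathcal K\}.$$
Take $\mathcal K=\prod_i[-w(s_i),w(s_i)]$, and let $\tilde\mu$ be the center of the band. Outside $E_n$, coverage implies that the scaled error lies in $\mathcal K$. By Step 3, the limiting worst-case coverage is at most $\Pr\{\mathcal N(0,\Xi)\in\mathcal K\}$.

Refine the partition, so that $\Xi$ converges to the covariance matrix of $Z_G(\mathbf s)$. The portmanteau theorem applies because $\mathcal K$ is closed. Finally, let $\mathbf s$ increase to a dense set and use the continuity of $w$ and $Z_G$. □

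### A.3. Technical lemmas on grouping

The next lemma combines the usual ghost-sample device with an encoding argument. It makes no distributional assumption.

**Lemma A.3.** *Let $S_1,\dots,S_n$ be iid $m$-tuples of points, called subjects, and let $H$ be a fixed finite list of further points. Join distinct vertices by a fixed measurable symmetric relation on the points. Call a subject entangled if it has an edge to a vertex outside itself. Let $E$ be the event that every vertex has degree $m-1$ and at least $\epsilon n$ subjects are entangled. For $0<\epsilon\le1$,*
$$\Pr(E)\le2^{1-\epsilon^2n/(16m^3)}.$$

**Proof.** Put $k=\lfloor\epsilon^2n/(16m^3)\rfloor$. We may assume $k\ge1$. For a set $I$ of $k$ subjects, let $E_I$ be the event that all degrees are $m-1$ and every subject in $I$ has a neighbor outside the subjects in $I$. By exchangeability, $\Pr(E_I)$ does not depend on $I$.

On $E$, each subject is adjacent to at most $m(m-1)$ others. Choose $k$ subjects successively at random. Since $m^2k\le\epsilon n/2$, they are entangled and mutually nonadjacent with probability at least $(\epsilon/2)^k$. Hence
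$$\Pr(E_I)\ge(\epsilon/2)^k\Pr(E).$$

Draw $k$ new subjects. Let $E_I'$ be the event $E_I$ for the sample in which they replace $I$. Given the subjects outside $I$, the two events are independent and equally likely. So $\Pr(E_I\cap E_I')\ge\Pr(E_I)^2$.

Now fix all $n+k$ subjects. We count the sets $I$ for which both events hold. Call an old vertex a *survivor* if it does not belong to a subject in $I$. We recover $I$ by asking whether subjects belong to $I$, never repeating a question.

1. For each of the $mk$ new vertices, scan the related old vertices in a fixed order. Stop when $m-1$ survivors have been found or the list ends. As degrees in the new graph are $m-1$, this finds every survivor adjacent to a new vertex.
2. For each survivor found, ask about the owners of its $m-1$ neighbors in the old graph.

Every subject in $I$ has a surviving neighbor. That neighbor loses an edge in the replacement but keeps its degree, so it is adjacent to a new vertex. Thus every subject in $I$ is asked about.

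There are $k$ positive answers and at most $m(m-1)k+m(m-1)^2k$ negative ones. The total is at most $m^3k$. The answers determine $I$, so at most $\binom{m^3k}k$ sets qualify. Averaging over $I$,
$$\Pr(E_I\cap E_I')\le\binom{m^3k}k\Big/\binom nk\le(m^3k/n)^k .$$
The three bounds give $\Pr(E)\le\{4m^3k/(\epsilon^2n)\}^{k/2}\le2^{-k}$. □

**Lemma A.4.** *Let $\epsilon_n=(\ln n)^{-1/5}$. Consider the event that the grouping succeeds and fewer than $(1-\epsilon_n-m\varrho)n$ members of $\mathcal B$ are true subjects. Its probability tends to zero uniformly over all laws of a subject.*

**Proof.** Because $\hat C$ is rounded, the relation defining the graph belongs to a fixed family of at most $n(2n^2+1)^{D^2}$ relations. The set of curves not covered by $\mathcal B$ has at most $\varrho M$ elements. The number of possible pairs of a relation and an uncovered index set is therefore $\exp\{O(n\varrho\ln\ln n)\}$.

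Fix one pair. Condition on the subjects that own an uncovered curve, and let $H$ consist of their covered curves. At least $(1-m\varrho)n\ge n/2$ subjects remain, and they are iid.

If this pair is the one produced by the grouping, every vertex in the graph on the covered curves has degree $m-1$. Every remaining subject that is not entangled then belongs to $\mathcal B$. By Lemma A.3, the probability that these degrees hold with more than $\epsilon_nn$ entangled subjects is at most $2^{1-\epsilon_n^2n/(32m^3)}$.

Since $\varrho\ln\ln n=o(\epsilon_n^2)$, a union bound completes the proof. □

### A.4. Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** Take any sequence of laws in $\mathcal P(L)$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which their kernels converge uniformly. Denote the limits by $G$ and $\bar G$.

*Spline bounds.* If $\mathbf X$ is the B-spline design matrix, then $\|(\mathbf X^\top\mathbf X/N)^{-1}\|_\infty=O(N_\mu)$ [6, Lemma A.3]. Each B-spline is bounded by one and is nonzero at $O(N/N_\mu)$ grid points. Hence $\mathcal S$ is uniformly bounded in supremum norm. Standard spline approximation [8] then gives
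$$\|\mathcal Sf-f\|_\infty\le C\omega(f,N_\mu^{-1}),\qquad\|\mathcal S\mu-\mu\|_\infty\le CN_\mu^{-p},$$
where $\omega$ is the modulus of continuity.

Let $|e|_*$ be the largest absolute B-spline coefficient of $\mathcal Se$. It bounds $\|\mathcal Se\|_\infty$. The sub-Gaussian maximal inequality gives
$$E|e|_*^2\le CN_\mu\ln n/N=o(1/\ln n)\tag{A.2}$$
for $e=\varepsilon_{ij}$ and for $e=\sqrt n\,\bar\varepsilon$. Here $\bar\varepsilon$, and $\bar\eta$ below, are averages over all $M$ curves.

*The center and the variance.* Symmetrization and Dudley's entropy bound [18, Sections 2.2–2.3] give $E\,\omega(\sqrt n\,\bar\eta,h)\le Ch^{\nu/2}$. Lyapunov's theorem gives convergence of the finite-dimensional laws. Together with the spline bounds,
$$\sqrt n(\hat\mu-\mu)\Rightarrow Z_{\bar G}\quad\text{in }C[0,1].\tag{A.3}$$

The same bounds give $M^{-1}\sum_a\|\hat\eta_a-\eta_a\|_\infty^2=o_P(1)$. The function $M^{-1}\sum_a\eta_a(s)^2$ converges pointwise in probability to $G(s,s)$ and has Hölder norm $O_P(1)$. So $\hat G(s,s)\to G(s,s)$ uniformly in probability.

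*The quantile.* Define $Z^\eta$ and $Z^\varepsilon$ like $\hat Z$, with $\eta_a$ and $\mathcal S\varepsilon_a$ in place of $\hat\eta_a$. Then $\hat Z$ is $\mathcal SZ^\eta+Z^\varepsilon$, minus $\mathcal S(\bar\eta+\bar\varepsilon)$ times a conditionally normal variable of variance at most one. This last term is uniformly $o_P(1)$.

Whatever the grouping, Jensen's inequality bounds the conditional variance of each spline coefficient of $Z^\varepsilon$ by $M^{-1}\sum_a|\varepsilon_a|_*^2$. By (A.2), this is $o_P(1/\ln n)$. Hence $\|Z^\varepsilon\|_\infty=o_P(1)$.

Likewise, the conditional variance of $Z^\eta(s)-Z^\eta(t)$ is at most $|s-t|^{2\nu}M^{-1}\sum_a\|\eta_a\|_{0,\nu}^2$. Dudley's bound gives asymptotic equicontinuity, and hence $\|\mathcal SZ^\eta-Z^\eta\|_\infty=o_P(1)$.

If the grouping fails, the conditional covariance of $Z^\eta$ is $G+o_P(1)$. If it succeeds, Lemma A.4 and the Cauchy–Schwarz inequality compare this covariance with the one computed from the true subjects. With probability tending to one, they differ by at most
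$$2\Big\{(\epsilon_n+m\varrho)M^{-1}\sum_a\|\eta_a\|_\infty^4\Big\}^{1/2}=o_P(1).$$
So the covariance is then $\bar G+o_P(1)$.

The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous, strictly increasing distribution function on $[0,\infty)$. It follows that
$$\hat q=q(\bar G)\,\mathbf 1(\text{success})+q(G)\,\mathbf 1(\text{failure})+o_P(1).\tag{A.4}$$
Anderson's inequality gives $q(\bar G)\le q(G)$. The resulting lower bound on $\hat q$, with (A.3), proves honesty. The upper bound proves the statement on width. □

**Proof of Theorem 3.** Write $X_a=\mu+\eta_a$. By (A1), each subinterval contains at least $D$ grid points for large $n$. By (A4) and the sub-Gaussian errors, for every $\epsilon>0$,
$$\max_a\|\tilde X_a-X_a\|_\infty=O_P\{n^\epsilon D^{-\nu}+(\ln n/D)^{1/2}\}.$$
Taking $\epsilon$ small shows that this is $o_P(\tau)$.

The sample covariance of the $X_a$ is within $O_P(n^{-1/2})$ of $G$ in Hilbert–Schmidt norm. Hence $\|\hat C-G\|_{\rm op}=o_P(\tau)$. Put $v_k=\lambda_k/(\lambda_k+\tau)$, $W=\sum_kv_k$, and
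$$\Delta_{aa'}=\langle X_a-X_{a'},(G+\tau)^{-1}(X_a-X_{a'})\rangle=\sum_kv_k(\xi_{ak}-\xi_{a'k})^2 .$$
Uniformly over pairs,
$$\hat\Delta_{aa'}^{1/2}=\{1+o_P(1)\}\Delta_{aa'}^{1/2}+o_P(1).\tag{A.5}$$

Let $\rho_0>0$ be the smallest correlation between visits, and let $\kappa_4$ be the largest fourth moment of a score. We have $W\le\sum_k\lambda_k/\tau=o(n)$. The eigenvalue condition gives
$$W\ge\tfrac12\#\{k:\lambda_k\ge\tau\}\ge\frac{\nu\ln n}{16p\ln(1/\beta_0)}-O(1).$$
Choose $\beta_0$ so close to one that $W\ge384\kappa_4\rho_0^{-2}\ln n$ for large $n$.

For different subjects, $\Delta_{aa'}$ has mean $2W$. It is a sum of independent nonnegative terms whose second moments total at most $16\kappa_4W$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\Pr\{\Delta_{aa'}\le(2-\rho_0/2)W\}\le\exp\{-\rho_0^2W/(128\kappa_4)\}\le n^{-3}.$$

For the same subject, the mean is at most $2(1-\rho_0)W$ and the variance is at most $16\kappa_4W$. Therefore
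$$\Pr\{\Delta_{aa'}>(2-3\rho_0/2)W\}=O(1/\ln n).$$

Take $x=\lfloor(2-\rho_0)W\rfloor$. By (A.5), with probability tending to one no edge joins different subjects. All but $O_P(n/\ln n)=o_P(\varrho n)$ subjects form complete graphs. So the grouping succeeds with probability tending to one, and (A.4) gives $\hat q\to q(\bar G)$.

Under (A4), $\bar G$ is a positive multiple of $G$. Hence $q(\bar G)G(s,s)^{1/2}=Q_{1-\alpha}\bar G(s,s)^{1/2}$. □

**Proof of Corollary 1.** Part (i) follows from Theorems 2 and 3, since Gaussian norms have all moments.

For (ii), represent the model as in (A3), with covariances $\rho G$ for $U_i$ and $(1-\rho)G$ for $V_{ij}$. Choose $\beta<\beta_1$ with $\lambda_k\le C\beta^k$.

The functions $\phi_k=\lambda_k^{1/2}\psi_k=E(\xi_{11k}\eta_{11})$ have a common Lipschitz constant. Thus
$$\|\phi_k\|_\infty\le C\|\phi_k\|_2^{2/3}\le C\beta^{k/3}.$$
Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $\{G(\ell/N,\ell'/N)\}_{\ell,\ell'}$, and put $k_0=\lceil3\ln N/\{2\ln(1/\beta)\}\rceil$. Weyl's inequality gives
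$$\sum_{k>k_0}l_k\le N\sum_{k>k_0}\|\phi_k\|_\infty^2=O(1).$$

Now $T(U_1)$ is a sum of independent $\chi_1^2$ variables with weights $\rho l_k/\{(1-\rho)l_k+\sigma^2\}$. Each weight is at most $\rho/(1-\rho)$. So its variance is $O(\ln n)$, and
$$E\,T(U_1)\le\frac{3\theta\rho\ln n}{2(1-\rho)\ln(1/\beta)}+O(1).$$
Because $\beta<\beta_1$, the coefficient of $\ln n$ is less than $2/(3m+6)$. Chebyshev's inequality gives (3). □
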